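# Trench Functions for Exactly Penalizing Binary Integer Programming without Spurious KKT Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Unconstrained binary integer programming (UBIP) can be penalized exactly by sharp-peak functions (SPFs). Zhou, Li, Zhang and Luo proved that, above an explicit threshold, every KKT point of the penalty model is binary and its global minimizers are those of UBIP. In that regime, however, all $2^n$ binary points are local minimizers. We introduce trench functions, which lower the SPF penalty along paths between binary points. With the same objective, box and threshold, the KKT points, P-stationary points and local minimizers of the new model are exactly the global minimizers of UBIP. For convex objectives, the penalty can be kept positive at every non-binary point. For Lipschitz SPFs, the model is evaluated with three objective values and $O(n)$ operations, and a variant for arbitrary functions on $\{0,1\}^n$ needs only two values. We then prove two sharp lower bounds for black-box objectives. A model that uses one value can be forced to have $2^n$ local minimizers. A semialgebraic Lipschitz model without spurious Clarke stationary points needs $2^n$ values.

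**Keywords:** UBIP, sharp-peak functions, exact penalty theory, KKT points, spurious local minimizers

## 1 Introduction

Binary variables model decisions in graph partitioning, satisfiability, signal detection and machine learning. Many of these tasks take the form
$$\min f(x)\quad\text{s.t.}\quad x\in V:=\{0,1\}^n,\tag{UBIP}$$
where $f$ is continuously differentiable. Zhou, Li, Zhang and Luo [19] replace this NP-hard problem by
$$\min_{x\in\mathbb B}\ F(x):=f(x)+\mu\varphi(x),\qquad \varphi(x):=\sum_{i=1}^n g(x_i),\tag{EPM}$$
where $\mathbb B:=[0,1]^n$ and $g$ is a sharp-peak function (SPF). For $\mu$ above an explicit threshold $\bar\mu$, they show that every KKT point of (EPM) is binary and that the two problems have the same global minimizers [19, Theorems 3.1 and 3.2].

Under the same hypothesis, every binary point is a strict local minimizer of (EPM), including the worst one (Lemma 3.1). Thus the KKT condition certifies feasibility and nothing more. We study instead the trench penalty model
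$$\min_{x\in\mathbb B}\ f(x)+P(x),\qquad P(x):=\min\Big\{\mu\varphi(x),\ \min_e T_e(x)-f(x)\Big\},\tag{TPM}$$
where the $T_e$ are the trench functions of Definition 2.1. Its KKT points are exactly the solutions of (UBIP). Table 1 compares it with earlier models.

**Table 1.** Continuous models of binary problems.

| Model | Objectives | Guarantee |
|---|---|---|
| SPF penalty [19] | $C^1$ | KKT points are all $2^n$ binary points |
| Polynomial relaxation [2] | Ising | Local minimizers correspond to one-flip minimizers |
| $V_2$ model [5] | Max-Cut | No suboptimal cut is a local optimizer |
| Convex envelope | Arbitrary | KKT points are global minimizers; $2^n$ values per point |
| This paper | $C^1$ or arbitrary | KKT points are the binary global minimizers; 3 or 2 values per point |

### 1.1 Related work

The relevant models fall into two groups: exact penalties and continuous extensions.

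Exact penalties for binary constraints go back to Raghavachari [15] and to Giannessi and Niccolucci [6]; see also [12]. Their purpose is to preserve global minimizers. The SPFs of [19] and the piecewise cubic penalty of Li and Zhou [10] also exclude non-binary KKT points. Banerjee, Mahapatra and Chaudhury [2] construct a polynomial relaxation of Ising problems whose local minimizers correspond to the one-flip minimizers.

Continuous extensions change $f$ between the binary points. The Lovász extension [11] and those of Karalias et al. [9] average a few values of $f$ and preserve its minimum. The closest result we know is due to Erementchouk, Shukla and Mazumder [5, Theorem 2]. They prove that no suboptimal cut is a local maximizer of a periodic piecewise linear relaxation of Max-Cut. That relaxation still has non-binary critical points.

We borrow two techniques from query complexity. Embedding paths in a cube so that they can be recognized locally is an idea of Hirsch, Papadimitriou and Vavasis [7], combined with codes by Rubinstein [18]. Our second lower bound uses the alternating sums of Rivest and Vuillemin [16] and the topological approach of Kahn, Saks and Sturtevant [8].

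### 1.2 Contribution and organization

The contributions are threefold.

*1) An exact penalty theorem for all KKT points.* For $n\ge3$, every $C^1$ objective, every SPF and every $\mu>\bar\mu$, the KKT points, P-stationary points, local minimizers and global minimizers of (TPM) all coincide with the solutions of (UBIP). A global linear error bound holds as well. For convex $f$, one can ensure $0<P\le\mu\varphi$ at every non-binary point.

*2) Evaluation with a constant number of objective values.* There are exponentially many trenches, but at most one lies below $F$ at a given point, and it is found in linear time. For an arbitrary $f:V\to[0,1]$, we obtain a piecewise linear model without spurious KKT points that uses two values of $f$ per point.

*3) Sharp lower bounds.* One value per point cannot remove the $2^n$ local minimizers. If KKT points are replaced by Clarke stationary points, the required number of values for semialgebraic Lipschitz models rises from $2$ to exactly $2^n$.

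These results concern exactness and give no fast algorithm for (UBIP). Testing whether a point is a KKT point of (TPM) is as hard as testing global optimality; see [1, 14] for related hardness results.

The next subsection fixes notation. Section 2 constructs trench functions, and Section 3 develops the exact penalty theory. Section 4 gives the evaluation algorithm and the lower bounds, and Section 5 concludes.

### 1.3 Preliminaries

Throughout, $n\ge3$ and $\|\cdot\|$ is the infinity norm. We write $r(t):=\min\{t,1-t\}$. Let $f^*$ and $V^*$ be the optimal value and the solution set of (UBIP), and put
$$G:=\max_{x\in\mathbb B}\|\nabla f(x)\|,\qquad D:=\max_V f-f^*\le nG .$$
Let $\Delta$ be the smallest positive difference between two values of $f$ on $V$, with $\Delta=\infty$ if there is none. If $f$ is integer-valued on $V$, then $\Delta\ge1$. Statements that involve only the values of $f$ on $V$ need no differentiability.

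Functions on $\mathbb B$ are set to $+\infty$ outside $\mathbb B$. A vector $\xi$ is a regular subgradient of $\Phi$ at $x$ if $\Phi(x)$ is finite and
$$\Phi(y)\ge\Phi(x)+\langle\xi,y-x\rangle+o(\|y-x\|).$$
The limiting subdifferential $\partial\Phi(x)$ consists of the limits of regular subgradients at points $x^k\to x$ with $\Phi(x^k)\to\Phi(x)$ [17, Definition 8.3].

An SPF $g$ [19, Definition 2.1] has the following properties on $[0,1]$. It is lower semi-continuous and nonnegative, and it vanishes exactly at $0$ and $1$. All its limiting subgradients satisfy $|\nu|\ge c$ for some $c>0$. It also obeys a sum rule with the normal cone at $0$ and $1$. The threshold of [19] is $\bar\mu:=G/c$.

We call $x$ a *KKT point* of $\min_{\mathbb B}\Phi$ if
$$0\in\partial\Phi(x).\tag{1.1}$$
Here the box constraint is part of $\Phi$. For (EPM), the sum rule shows that (1.1) is the condition $0\in\nabla f(x)+\mu\partial\varphi(x)+N_{\mathbb B}(x)$ of [19]. For our models such a splitting need not be exact, and we always use (1.1). Every local minimizer is a KKT point.

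We say that $\Phi$ is *$\sigma$-steep* at $x$ if every regular subgradient at $x$ satisfies $\|\xi\|_1\ge\sigma$. Two facts follow directly from the definition.

- **(F1)** A minimum of finitely many functions is $\sigma$-steep at $x$ if a function attaining the minimum at $x$ is $\sigma$-steep there.
- **(F2)** Suppose that, for all small $h>0$, some point $x_h$ satisfies $\|x_h-x\|\le Lh$ and $\Phi(x_h)\le\Phi(x)-ah$. Then $\Phi$ is $(a/L)$-steep at $x$.

We also use a standard error bound argument, valid in every dimension.

**Lemma 1.1.** *Let $\Phi$ be proper and lower semi-continuous on $\mathbb B$, and $\sigma$-steep outside a finite set $S$, where $\sigma>0$. Then $\|\xi\|_1\ge\sigma$ for all $x\notin S$ and $\xi\in\partial\Phi(x)$. Moreover,*
$$\Phi(x)\ge\min_{u\in S}\{\Phi(u)+\sigma\|x-u\|\},\qquad x\in\mathbb B .$$

*Proof.* The first claim follows by taking limits, because $S$ is closed. For $0<\sigma'<\sigma$, let $u$ minimize $\Phi(\cdot)+\sigma'\|\cdot-x\|$. By Fermat's rule and the sum rule for a Lipschitz summand [17, Theorem 10.1 and Exercise 10.10], $\partial\Phi(u)$ contains a vector with $\|\xi\|_1\le\sigma'$. Hence $u\in S$, and $\Phi(x)\ge\Phi(u)+\sigma'\|x-u\|$. Let $\sigma'\uparrow\sigma$. ∎

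## 2 Trench Functions

A *move* is a pair $e=(v,w)$ of binary points with gain $d_e:=f(v)-f(w)>0$. We join $v$ to $w$ by a path along which the model will decrease. Straight segments are unsuitable, because exponentially many of them meet at the centre of the box. We therefore replace the middle of each segment by a small detour that records $v$.

Split $\{1,\dots,n-1\}$ into two blocks $I$ and $J$, each of size at least $\lfloor (n-1)/2\rfloor\ge n/4$. In each block, write the bits of $v$ in groups of four, padding with zeros. This gives a *code*
$$z\in\{0,\tfrac1{64},\dots,\tfrac{15}{64}\}^{n-1}$$
such that each of $z_I$ and $z_J$ determines $v$. For $i<n$, put $\bar v_i:=|v_i-z_i|$ and $\bar w_i:=|w_i-z_i|$. Then $r(\bar v_i)=r(\bar w_i)=z_i<1/4$.

Let $Y_e$ be the polygonal path through the points
$$\begin{aligned}
y^0&=v, & y^1&=(\bar v_I,\bar v_J,v_n), & y^2&=(\bar v_I,\bar v_J,\tfrac13), & y^3&=(\bar v_I,\bar w_J,\tfrac13),\\
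y^4&=(\bar v_I,\bar w_J,\tfrac23), & y^5&=(\bar w_I,\bar w_J,\tfrac23), & y^6&=(\bar w_I,\bar w_J,w_n), & y^7&=w.
\end{aligned}$$
Between $y^1$ and $y^6$, one block keeps the code while the other moves. The last coordinate tells which block can be read.

Fix $\delta\in(0,1/8]$ and let $m:=(v+w)/2$. The *route* $\gamma_e:[0,1]\to\mathbb B$ is the piecewise linear interpolant of
$$\gamma_e(0)=v,\qquad \gamma_e\big(\tfrac{j+1}{32}\big)=(1-\delta)m+\delta y^j\quad(0\le j\le7),\qquad \gamma_e(1)=w .$$
On its two *outer parts*, it lies on the segment from $v$ to $w$. Namely, $\gamma_e(s)=(1-t)v+tw$, where
$$t=16(1-\delta)s\ \ \text{ if } s\le\tfrac1{32},\qquad 1-t=\tfrac23(1-\delta)(1-s)\ \ \text{ if } s\ge\tfrac14.\tag{2.1}$$
On its *central part*, where $1/32\le s\le1/4$, the point $p=\gamma_e(s)$ satisfies
$$\|p-m\|\le\delta,\qquad r(p_i)\ge\tfrac7{16}\ \text{ if } v_i\ne w_i,\qquad |p_i-v_i|\le\tfrac18\ \text{ if } v_i=w_i.\tag{2.2}$$
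Finally, put $\ell_e(s):=(1-s)f(v)+sf(w)$.

**Lemma 2.1.** *The following statements hold for every move $e=(v,w)$.*

1. *The route $\gamma_e$ is $16$-Lipschitz. Moreover, $\|\gamma_e(s)-v\|\ge s$, and $\|\gamma_e(s)-u\|\ge1/4$ for $u\in V\setminus\{v,w\}$.*
2. *If $f$ is convex on $\mathbb B$ and $4nG\delta<d_e$, then $f(\gamma_e(s))<\ell_e(s)$ for $0<s<1$.*

*Proof.* 1) The speed is at most $16$ on the outer parts and at most $32\delta\le4$ on the central part. On the outer parts, (2.1) gives $\|\gamma_e(s)-v\|=t\ge s$. Also, a point of the segment is within $1/2$ of $v$ or $w$, so it is at distance at least $1/2$ from every other binary point. On the central part, (2.2) shows that the distance to $V$ is at least $7/16$, which exceeds both $s$ and $1/4$.

2) On the outer parts, $t>s$ for $0<s<1$. Convexity then gives $f(\gamma_e(s))\le f(v)-td_e<\ell_e(s)$. On the central part,
$$f(\gamma_e(s))\le f(m)+nG\delta<f(v)-\tfrac12d_e+\tfrac14d_e\le\ell_e(s),$$
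where the last inequality uses $s\le1/4$. ∎

**Definition 2.1 (Trench functions).** Fix $K>4D$. The trench function of a move $e$ is
$$T_e(x):=\min_{s\in[0,1]}\big\{\ell_e(s)+K\|x-\gamma_e(s)\|\big\},\qquad x\in\mathbb B.\tag{2.3}$$

This function is $K$-Lipschitz and piecewise linear.

**Lemma 2.2.** *The following statements hold for every move $e=(v,w)$.*

1. *$T_e(x)\ge f(w)+(d_e/16)\|x-w\|$ for all $x\in\mathbb B$.*
2. *$T_e(v)=f(v)$, $T_e(w)=f(w)$, and $T_e(u)>f(u)$ for $u\in V\setminus\{v,w\}$.*
3. *$T_e$ is $(d_e/16)$-steep at every $x\ne w$.*

*Proof.* 1) By Lemma 2.1,
$$\ell_e(s)=f(w)+(1-s)d_e\ge f(w)+(d_e/16)\|\gamma_e(s)-w\|.$$
Now use $K\ge d_e/16$ and the triangle inequality.

2) At $x=v$, the expression in (2.3) is at least $f(v)-sd_e+Ks\ge f(v)$, with equality at $s=0$. At $x=w$, use 1) and $s=1$. At any other $u\in V$, we have $T_e(u)\ge f(w)+K/4>f(u)$.

3) Let $s$ attain the minimum in (2.3). If $x\ne\gamma_e(s)$, then moving $x$ a small distance $h$ towards $\gamma_e(s)$ lowers $T_e$ by at least $Kh$. If $x=\gamma_e(s)$, then $s<1$. In that case $x_h:=\gamma_e(s+h)$ satisfies $\|x_h-x\|\le16h$ and $T_e(x_h)\le T_e(x)-d_eh$. In both cases (F2) applies. ∎

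## 3 Exact Penalty Theory

We add trenches to any function that has the two properties below.

**Definition 3.1.** A lower semi-continuous function $H$ on $\mathbb B$ is a *base function* with constant $\eta>0$ if:

- **b1)** for every $u\in V$, we have $H(u)=f(u)$, and $H(x)\ge f(u)+\eta\|x-u\|$ for $x$ near $u$;
- **b2)** $H$ is $\eta$-steep at every $x\notin V$.

**Lemma 3.1.** *The following are base functions.*

1. *The objective $F$ of (EPM), for any SPF and any $\mu>\bar\mu$, with $\eta=c\mu-G$.*
2. *For any $f:V\to[0,1]$, with $\eta=1$, the function*
$$H^0(x):=\min_{u\in V}\min\{1+\|x-u\|,\ f(u)+9\|x-u\|\}.$$

*Proof.* 1) Let $\xi$ be a regular subgradient of $F$ at $x$, and let $x_i\in(0,1)$. Varying only $x_i$ shows that $(\xi_i-\nabla_if(x))/\mu\in\partial g(x_i)$. Thus $|\xi_i|\ge c\mu-G$, which is b2).

Lemma 1.1, applied to $g$ on $[0,1]$ with $S=\{0,1\}$, gives $g\ge cr$. Hence, for $u\in V$ and $\|x-u\|\le1/2$,
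$$F(x)\ge f(u)-G\|x-u\|_1+c\mu\|x-u\|_1\ge f(u)+\eta\|x-u\|.$$

2) Each function in the minimum is $1$-steep away from its centre, so (F1) gives b2). Let $\|x-u\|\le1/2$. The two functions centred at $u$ are at least $f(u)+\|x-u\|$, and all others are at least $3/2$. Since also $H^0(u)\le f(u)$, b1) follows. ∎

### 3.1 KKT points

For a base function $H$ and a set $E$ of moves, define
$$H_E:=\min\Big\{H,\ \min_{e\in E}T_e\Big\},\qquad \sigma:=\min\Big\{\eta,\ \min_{e\in E}\frac{d_e}{16}\Big\},$$
where a minimum over the empty set is $+\infty$. Let $S_E$ be the set of binary points at which no move of $E$ starts. Note that $V^*\subseteq S_E$.

**Theorem 3.1.** *The function $H_E$ equals $f$ on $V$, and the following statements hold.*

1. *$\|\xi\|_1\ge\sigma$ for all $x\notin S_E$ and $\xi\in\partial H_E(x)$.*
2. *$H_E(x)\ge\min_{u\in S_E}\{f(u)+\sigma\|x-u\|\}$ for all $x\in\mathbb B$.*
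3. *For each $u\in S_E$, we have $H_E(x)\ge f(u)+\sigma\|x-u\|$ for $x$ near $u$.*

*Consequently, the sets of KKT points and of local minimizers of $H_E$ both equal $S_E$. Its set of global minimizers is $V^*$.*

*Proof.* The equality on $V$ follows from b1) and Lemma 2.2(2).

We show that $H_E$ is $\sigma$-steep outside $S_E$. If $x\notin V$, then $H$ and all $T_e$ with $e\in E$ are $\sigma$-steep at $x$, by b2) and Lemma 2.2(3). If $x=v\in V\setminus S_E$, choose a move $e=(v,w)\in E$. Then $T_e(v)=f(v)=H_E(v)$, and $T_e$ is $\sigma$-steep at $v$. In both cases (F1) applies. Lemma 1.1 now gives 1) and 2).

For 3), let $u\in S_E$. The inequality holds for $H$ by b1). For $e=(v,w)\in E$ we have $v\ne u$. If $w=u$, the inequality holds for $T_e$ by Lemma 2.2(1). Otherwise $T_e(u)>f(u)$, and it holds near $u$ by continuity. Taking the minimum of these finitely many functions proves 3).

By 1), all KKT points lie in $S_E$. By 3), all points of $S_E$ are local minimizers, and hence KKT points. By 2), $H_E\ge f^*$, with equality exactly on $V^*$. ∎

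Taking $H=F$ and $E=\emptyset$ recovers the exactness result of [19], with $S_E=V$. Taking all moves gives our main result. In (TPM), the index $e$ ranges over all moves.

**Theorem 3.2 (Exact Penalty Theorem).** *Let $f$ be continuously differentiable, let $g$ be any SPF, and let $\mu>\bar\mu$ and $K>4nG$. Then $P\le\mu\varphi$ on $\mathbb B$, and $P=0$ on $V$. For $x\in\mathbb B$, the following are equivalent:*

1. *$x$ is a global minimizer of (UBIP);*
2. *$x$ is a global minimizer of (TPM);*
3. *$x$ is a local minimizer of (TPM);*
4. *$x$ is a KKT point of (TPM).*

*With $\sigma=\min\{c\mu-G,\Delta/16\}$, we also have*
$$f(x)+P(x)\ge f^*+\sigma\min_{u\in V^*}\|x-u\|,\qquad x\in\mathbb B.\tag{3.1}$$
*If in addition $f$ is convex on $\mathbb B$ and $4nG\delta<\Delta$, then $P(x)>0$ for every $x\in\mathbb B\setminus V$.*

*Proof.* Let $E$ be the set of all moves. Then $f+P=F_E$ and $S_E=V^*$. Lemma 3.1 and Theorem 3.1 give everything except the last assertion.

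For that assertion, let $x\notin V$, so that $\mu\varphi(x)>0$. Fix a move $e$, and let $s$ attain the minimum in (2.3). Then
$$T_e(x)-f(x)\ge\big[\ell_e(s)-f(\gamma_e(s))\big]+(K-nG)\|x-\gamma_e(s)\|.$$
Both terms are nonnegative, the first by Lemma 2.1(2). The first vanishes only if $s\in\{0,1\}$, and the second only if $x=\gamma_e(s)$. Since $x\notin V$, they cannot both vanish. ∎

**Remark 3.1.** The parameters can be chosen without knowing the solution set. It suffices to have an upper bound on $G$ and, for positivity only, a lower bound on $\Delta$.

The constant $\Delta$ can be avoided by keeping only the moves with $d_e>\varepsilon$. Then $S_E$ consists of the binary points with $f\le f^*+\varepsilon$. By Theorem 3.1, every point having a subgradient with $\|\xi\|_1<\min\{\eta,\varepsilon/16\}$ belongs to this set.

**Example 3.1.** Positivity cannot hold for all nonconvex objectives. Let
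$$f(x)=\sum_{i=1}^n x_i(1-x_i)+x_1/2.$$
Every binary point is a strict local minimizer of $f$ on $\mathbb B$, and half of them are suboptimal. A nonnegative penalty that vanishes on $V$ keeps all these minimizers. A quadratic objective can, however, first be made convex by adding a multiple of $\sum_i(x_i^2-x_i)$, which does not change (UBIP).

### 3.2 P-stationary point

Following [19], we call $x$ a *P-stationary point* of (TPM) if, for some $\tau>0$,
$$x\in\operatorname*{argmin}_{y\in\mathbb B}\Big\{P(y)+\langle\nabla f(x),y-x\rangle+\frac1{2\tau}\|y-x\|_2^2\Big\}.\tag{3.2}$$
In [19, Theorem 3.3], such a point is shown to be globally optimal when $f$ is strongly convex and $\tau$ is large. Neither condition is needed for (TPM).

**Theorem 3.3.** *Let $f$, $g$, $\mu$ and $K$ be as in Theorem 3.2, with no convexity assumed. A point is a P-stationary point of (TPM) if and only if it solves (UBIP).*

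*Proof.* Condition (3.2) makes $-\nabla f(x)$ a regular subgradient of $P$ at $x$. Thus $x$ is a KKT point, and $x\in V^*$.

Conversely, let $x\in V^*$. By Theorem 3.1(3) and the differentiability of $f$,
$$P(y)+\langle\nabla f(x),y-x\rangle\ge\sigma\|y-x\|-o(\|y-x\|)\ge0$$
in a neighbourhood of $x$. Outside this neighbourhood, the left side is bounded below and $\|y-x\|_2$ is bounded away from zero. For small $\tau$, the function in (3.2) is therefore nonnegative on $\mathbb B$. It vanishes at $x$. ∎

### 3.3 A periodic model

The penalty $P$ depends on $f$. If the box is given up, one can instead keep the SPF penalty and change the extension of $f$. Consider the periodic version of the Lovász extension [11], together with its penalized form:
$$\hat f(x):=\int_0^1 f\big(\lfloor x+\theta\mathbf 1\rfloor \bmod 2\big)\,d\theta,\qquad \Psi(x):=\hat f(x)+\mu\sum_{i=1}^n g(x_i-\lfloor x_i\rfloor).$$
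Evaluating $\hat f$ takes at most $n+1$ values of $f$. For Max-Cut, $\hat f$ is the model of [5], up to sign and scaling.

**Theorem 3.4.** *Let $f:V\to\mathbb R$ be arbitrary, and let $g$ be an SPF that is $C$-Lipschitz on $[0,1]$. For every $\mu>0$, the global minimizers of $\Psi$ on $\mathbb R^n$ form the set*
$$Z^*:=\{p\in\mathbb Z^n:\ p\bmod2\in V^*\}.$$
*If $\mu<\Delta/(nC)$, these are the only KKT points.*

*Proof.* We have $\hat f\ge f^*$ everywhere and $\hat f(p)=f(p\bmod2)$ on $\mathbb Z^n$. The penalty is nonnegative and vanishes exactly on $\mathbb Z^n$. This proves the first claim. Since $Z^*$ is closed, the second follows once we show that $\Psi$ is $\min\{c\mu,\Delta-nC\mu\}$-steep outside $Z^*$.

Let $x\notin\mathbb Z^n$. Choose a nonzero fractional part $\alpha$ of one of its entries, and let $A$ be the set of indices with this fractional part. Replacing $x$ by $x+t\mathbf 1_A$ only shifts the jump of the integrand at $\theta=1-\alpha$. Hence
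$$\hat f(x+t\mathbf 1_A)=\hat f(x)+at$$
for small $|t|$, where $a$ is a difference of two values of $f$. Every regular subgradient $\xi$ of $\Psi$ at $x$ therefore satisfies $\langle\xi,\mathbf 1_A\rangle=a+\mu|A|\nu$ for some $\nu\in\partial g(\alpha)$. Here $c\le|\nu|\le C$, and either $a=0$ or $|a|\ge\Delta$. This gives the required bound.

If $x\in\mathbb Z^n\setminus Z^*$, choose $A$ with $x+\mathbf 1_A\in Z^*$. Then $\Psi(x+t\mathbf 1_A)\le\Psi(x)-t(\Delta-nC\mu)$ for $0<t<1$, and (F2) applies. ∎

## 4 Algorithm and complexity

The definition of $H_E$ involves exponentially many trenches. Algorithm 1 identifies the only one that can matter at a given point. It uses $O(n)$ operations and does not evaluate $f$.

> **Algorithm 1** (Trench identification). Input $x\in\mathbb B$.
>
> 1. Let $\rho=\max_i r(x_i)$. Set $m_i=1/2$ if $r(x_i)>\rho/2$. Otherwise, let $m_i$ be the integer nearest to $x_i$.
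> 2. Let $y$ be the coordinatewise projection of $(x-(1-\delta)m)/\delta$ onto $\mathbb B$.
> 3. If $r(y_n)\le1/6$, obtain $u$ by rounding $y$ to a binary point. Otherwise, select block $I$ if $y_n\le1/2$ and block $J$ if $y_n>1/2$. Round $r(y_i)$ on this block to the nearest multiples of $1/64$, and let $u$ be the binary point with this code.
> 4. Return $\{u,2m-u\}$ if these are two distinct binary points. Return nothing if they are not, or if the code is invalid.

### 4.1 Evaluation analysis

**Lemma 4.1.** *Let $e=(v,w)$ be a move. If $\|x-\gamma_e(s)\|<2^{-7}\delta\,r(s)$ for some $s$, then Algorithm 1 returns $\{v,w\}$.*

*Proof.* Put $p=\gamma_e(s)$, $\varepsilon=\|x-p\|$, $\rho^*=\max_ir(p_i)$ and $A=\{i:v_i\ne w_i\}$.

*Step 1.* On the outer parts, $r(p_i)$ equals $r(t)$ on $A$ and zero elsewhere, and (2.1) gives $r(t)\ge r(s)/2$. Together with (2.2), this shows on the whole route that
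$$\rho^*\ge r(s)/2,\qquad r(p_i)\ge\tfrac78\rho^*\ \ (i\in A),\qquad r(p_i)\le\tfrac27\rho^*\ \ (i\notin A).$$
In particular, $\varepsilon<\rho^*/64$. Since $r$ is $1$-Lipschitz, $|\rho-\rho^*|\le\varepsilon$. It follows that $r(x_i)>\rho/2$ exactly when $i\in A$. For $i\notin A$, we have $|x_i-v_i|\le1/8+\varepsilon<1/2$. Thus Step 1 finds $m=(v+w)/2$.

*Step 2.* Let $y^*$ be the result of this step with $p$ in place of $x$. It equals $v$ on the first outer part and $w$ on the second. On the central part it lies on $Y_e$. So $y^*\in Y_e$ in all cases, and $\|y-y^*\|\le\varepsilon/\delta<1/128$.

*Step 3.* Suppose that $r(y_n)\le1/6$. Then $r(y_n^*)<1/3$. Every point of $Y_e$ with this property is within $1/3$ of $v$ or of $w$, so $u\in\{v,w\}$.

Suppose now that $r(y_n)>1/6$. Then $0<y_n^*<1$, so $y^*$ lies on the part of $Y_e$ between $y^1$ and $y^6$. There, $r(y_i^*)=z_i$ holds on $I$ unless $y_n^*=2/3$, and on $J$ unless $y_n^*=1/3$. The algorithm selects $I$ only when $y_n^*<2/3$, and $J$ only when $y_n^*>1/3$. Since the error is below $1/128$, it reads the code correctly, and $u=v$.

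In both cases, $\{u,2m-u\}=\{v,w\}$. ∎

**Theorem 4.1.** *Suppose that a base function $H$ satisfies, for some $\Lambda>0$,*
$$H(x)\le f(u)+\Lambda\|x-u\|,\qquad x\in\mathbb B,\ u\in V,\tag{4.1}$$
*and let $K\ge2^{12}\Lambda/\delta$. If Algorithm 1 returns the endpoints of a move $e\in E$, then $H_E(x)=\min\{H(x),T_e(x)\}$. Otherwise $H_E(x)=H(x)$. When $E$ is the set of all moves, this has two consequences.*

1. *Let $g$ be $C$-Lipschitz on $[0,1]$, and take $\Lambda=n(G+C\mu)$. Then the objective of (TPM) can be evaluated with three values of $f$, $n$ values of $g$ and $O(n)$ further operations.*
2. *Let $f:V\to[0,1]$ be arbitrary, and take $\delta=1/8$ and $K=9\cdot2^{15}$. Then $H^0_E$ is a piecewise linear, $K$-Lipschitz extension of $f$ whose set of KKT points is $V^*$. It can be evaluated with two values of $f$ and $O(n)$ operations.*

*Proof.* At binary points, (4.1) gives $D\le\Lambda$, so $K>4D$. Suppose that $T_e(x)<H(x)$ for a move $e=(v,w)$. Let $s$ attain the minimum in (2.3), and put $\varepsilon=\|x-\gamma_e(s)\|$. Set $u=v$ if $s\le1/2$ and $u=w$ otherwise. Then $\|\gamma_e(s)-u\|\le16r(s)$ and $\ell_e(s)\ge f(u)-\Lambda r(s)$. Hence
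$$f(u)-\Lambda r(s)+K\varepsilon\le T_e(x)<H(x)\le f(u)+\Lambda\big(\varepsilon+16r(s)\big).$$
Since $K-\Lambda\ge4095\Lambda/\delta$, we obtain
$$\varepsilon<\tfrac{17}{4095}\,\delta\,r(s)\le2^{-7}\delta\,r(s).$$
By Lemma 4.1, the algorithm returns $\{v,w\}$. At most one ordering of this pair is a move, which proves the formula.

The route has nine linear pieces. Given $f(v)$ and $f(w)$, computing $T_e(x)$ thus amounts to solving nine linear programs with two variables and $2n+2$ constraints. Each takes $O(n)$ operations [13].

1) Condition (4.1) holds for $F$ because $g(x_i)\le C|x_i-u_i|$. The three values are $f(x)$, $f(v)$ and $f(w)$.

2) Condition (4.1) holds for $H^0$ with $\Lambda=9$, and Theorem 3.1 identifies the KKT points. If no binary point is at distance less than $1/8$ from $x$, then $H^0(x)=1+\max_ir(x_i)$. In this case only $f(v)$ and $f(w)$ are needed.

Otherwise there is exactly one such point $u$, and $H^0(x)$ requires only $f(u)$. If $u\in\{v,w\}$, two values suffice. If $u\notin\{v,w\}$, Lemma 2.1 gives $T_e(x)\ge K/8>H^0(x)$, so the returned pair can be ignored. ∎

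**Remark 4.1.** Part 2) covers arbitrary additional constraints on the binary points, provided that a feasible point exists. Scale the objective into $[0,1)$ and give infeasible points the value $1$. The KKT points are then exactly the solutions of the constrained problem.

### 4.2 Lower bounds

We now bound from below the number of values that any general construction needs. For $a\in[0,1]^V$, define the test objective
$$f_a(x):=1-\sum_{v\in V}a_v\max\{0,\ 1-9\|x-v\|_2^2\}^2 .$$
It is continuously differentiable and takes values in $[0,1]$. It satisfies $f_a(v)=1-a_v$ and $\|\nabla f_a\|\le12$. The Euclidean balls of radius $1/3$ around the binary points are disjoint. Hence a query of $(f_a(y),\nabla f_a(y))$ depends on at most one entry of $a$, and $y$ determines which one.

**Definition 4.1.** A *model of order $q$* assigns to each $a$ a lower semi-continuous function $\Phi_a$ on $\mathbb B$ with $\min_{\mathbb B}\Phi_a=\min_Vf_a$. In addition, for each $x\in\mathbb B$, a deterministic procedure that does not know $a$ must compute $\Phi_a(x)$ from at most $q$ adaptively chosen queries.

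Any exact model $f+\mu\varphi$ with a fixed penalty has order one. The model of Theorem 4.1(2) has order two, and the next result shows that this is optimal.

**Theorem 4.2.** *Consider a model of order one, and let all entries of $a$ be positive. Then $\Phi_a$ has $2^n$ distinct local minimizers $x^v$, $v\in V$, with $\Phi_a(x^v)=f_a(v)$.*

*Proof.* Let $\Phi^v$ be the function assigned to the vector that keeps $a_v$ and has zeros elsewhere. The query point depends only on $x$. If it lies in the ball around $u$, then
$$\Phi_a(x)=\Phi^u(x),\qquad \Phi^{v}(x)=\Phi_0(x)\ge1\quad\text{for all } v\ne u .$$
If it lies in no ball, all these values equal $\Phi_0(x)$. In either case, $\Phi_a(x)=\Phi^u(x)$ for some $u$.

Let $x^v$ minimize $\Phi^v$. Since $\Phi^v(x^v)=1-a_v<1$, the query made at $x^v$ lies in the ball around $v$. Thus the points $x^v$ are distinct, $\Phi_a(x^v)=1-a_v$, and $\Phi^u(x^v)\ge1$ for $u\ne v$. By lower semi-continuity, every $\Phi^u$ is at least $1-a_v$ near $x^v$. The same is then true of $\Phi_a$. ∎

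Next let $\Phi$ be locally Lipschitz on $\mathbb R^n$, with Clarke subdifferential $\partial_C\Phi$ [4]. A point $x\in\mathbb B$ is *Clarke stationary* if $0\in\partial_C\Phi(x)+N_{\mathbb B}(x)$. For smooth or weakly convex $\Phi$, this is the KKT condition on $\mathbb B$. We need the following standard deformation argument.

**Lemma 4.2.** *If no Clarke stationary point satisfies $\Phi(x)\ge t$, then $L:=\{x\in\mathbb B:\Phi(x)\le t\}$ is a retract of $\mathbb B$.*

*Proof.* The function $\Phi^\circ(x;d):=\max_{\xi\in\partial_C\Phi(x)}\langle\xi,d\rangle$ is convex in $d$ and upper semi-continuous in $(x,d)$. Let $Z:=\{x\in\mathbb B:\Phi(x)\ge t\}$. For $z\in Z$, nonstationarity and the minimax theorem give a point $y_z\in\mathbb B$ with $\Phi^\circ(z;y_z-z)<0$. Consequently, $\Phi^\circ(x;y_z-x)<0$ for $x$ near $z$.

A finite smooth partition of unity now yields a Lipschitz map $Y:\mathbb B\to\mathbb B$ with $\Phi^\circ(x;Y(x)-x)<0$ on $Z$. By compactness, there is $\varepsilon>0$ such that
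$$\Phi^\circ(x;Y(x)-x)\le-\varepsilon\quad\text{whenever } x\in\mathbb B \text{ and } \Phi(x)\ge t-\varepsilon .$$
The flow of $\dot x=Y(x)-x$ stays in $\mathbb B$ by convexity. Along it, $\Phi$ decreases at rate at least $\varepsilon$ as long as $\Phi\ge t-\varepsilon$. Hence the first time at which a trajectory meets $L$ is finite and depends continuously on the starting point. Stopping the flow at that time defines a retraction. ∎

**Theorem 4.3.** *Consider a model of order $q<2^n$. Suppose that each $\Phi_a$ is semialgebraic on $\mathbb B$ and is the restriction of a locally Lipschitz function on $\mathbb R^n$. Then, for some nonzero $a\in\{0,1\}^V$, there is a Clarke stationary point $x$ with*
$$\Phi_a(x)\ge1\ge\max_Vf_a,\qquad\text{although}\qquad\min_{\mathbb B}\Phi_a=0 .$$

*Proof.* Suppose not. The Clarke stationary points of each $\Phi_a$ form a compact set, and $\{0,1\}^V$ is finite. So there is $t\in(0,1)$ that exceeds every stationary value of $\Phi_a$, for all nonzero $a\in\{0,1\}^V$.

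Put $L_a:=\{x\in\mathbb B:\Phi_a(x)\le t\}$. Then $L_0=\emptyset$. For $a\ne0$, Lemma 4.2 shows that $L_a$ is contractible, so its Euler characteristic is $\chi(L_a)=1$. Write $|a|$ for the number of ones in $a$. Summing over $a\in\{0,1\}^V$ gives
$$\sum_a(-1)^{|a|}\chi(L_a)=\sum_{a\ne0}(-1)^{|a|}=-1.\tag{4.2}$$

Now fix $x\in\mathbb B$. The procedure that computes $\Phi_a(x)$ can be simulated by a decision tree that reads at most $q$ of the $2^n$ entries of $a$. Its leaves partition $\{0,1\}^V$ into subcubes on which $\Phi_a(x)$ is constant. Each subcube has a free entry, so the signs $(-1)^{|a|}$ cancel on it. Therefore
$$\sum_a(-1)^{|a|}\,\mathbf 1_{L_a}(x)=0\qquad\text{for every }x\in\mathbb B.\tag{4.3}$$

By the semialgebraic triangulation theorem [3, Theorem 9.2.1], $\mathbb B$ has a finite triangulation in which every $L_a$ is a union of open simplices. Each $L_a$ is closed, so it is a subcomplex. Evaluate (4.3) at one point of each open simplex, multiply by $(-1)^k$ where $k$ is the dimension of that simplex, and add. This gives
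$$\sum_a(-1)^{|a|}\chi(L_a)=0,$$
which contradicts (4.2). ∎

**Remark 4.2.** The bound $2^n$ is attained. The convex envelope of the values of $f$ on $V$ is a maximum of finitely many affine functions and has order $2^n$. All its Clarke stationary points are global minimizers.

Theorem 4.3 also shows that the downward kinks of our models are necessary. A smooth or weakly convex semialgebraic model of smaller order must have spurious KKT points. Both lower bounds concern black-box objectives and say nothing about structured classes such as quadratics.

## 5 Conclusion

Trench functions extend the exactness of the sharp-peak penalty from global minimizers to all KKT points, without changing the box or the penalty threshold. For black-box objectives, two values per point are necessary and sufficient to remove every spurious KKT point. Removing every spurious Clarke stationary point of a semialgebraic Lipschitz model takes $2^n$ values.

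The stronger exactness has a price. The penalty depends on the objective, the closed-form proximal operator of [19] is lost, and finding a descent direction at a binary point is as hard as improving that point. It remains open whether Theorem 4.3 holds without the semialgebraic assumption.
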